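\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,hyperref}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\F{{\mathcal F}}
\def\D{{\mathcal D}}
\def\calL{{\mathcal L}}
\def\eps{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defin}{Definition}

\title[The speed of the PIA for controlled killing]{On the speed of policy improvement when the killing rate is controlled}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Policy Improvement Algorithm (PIA) for a continuous-time Markov process whose motion is given. The controller has a compact set of actions, which determine a bounded reward rate and a killing rate in $[\lambda,\kappa\lambda]$, where $\lambda>0$ and $\kappa>1$. We show that the worst geometric rate of convergence of the payoffs, over all such problems, is exactly $(1-1/\kappa)\kappa^{-1/(\kappa-1)}$, or about $1-(\log\kappa)/\kappa$ for large $\kappa$. Reversibility accelerates the algorithm. For reversible processes, with the error measured in $L^2$ of the reversing measure and a square-integrable initial residual, the worst rate is $1-(\log\kappa+O(1))/(2\sqrt\kappa)$ as $\kappa\to\infty$. Motion at constant speed attains the first rate, and Brownian motion attains the second up to the $O(1)$ term.
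\end{abstract}

\maketitle

\section{Introduction}
Howard's \textbf{Policy Improvement Algorithm (PIA)}~\cite{Howard} evaluates a policy, replaces it by one that is greedy for the resulting payoff, and repeats. It is a form of Newton's method~\cite{Kalaba,PB} and is often very fast once it is close to the solution~\cite{SR}. Jacka and Mijatovi\'c~\cite{JM} formulated it for general Markov processes in continuous time and proved convergence, without a rate, under a list of abstract hypotheses. The first example they give in support of the weak formulation has a special feature: the motion is Brownian whatever the controller does, and the control affects the payoff only through the rate of killing. A problem of this kind makes sense for every Markov process, and so does the PIA for it, since the improvement step involves no derivatives. One may therefore ask which motion makes the algorithm slowest, and how slow it then is.

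Suppose that the rewards are bounded and that the killing rate lies in $[\lambda,\Lambda]$, where $0<\lambda<\Lambda$. Put $\kappa:=\Lambda/\lambda$ and
\begin{equation}\label{eq:rho}
\rho(s):=\max_{t>0}\,(e^{-t}-e^{-st})=\Big(1-\frac1s\Big)s^{-1/(s-1)},\qquad s>1,
\end{equation}
so that $1-\rho(s)=(\log s+1+o(1))/s$ as $s\to\infty$. Our answer has two parts. (1) For every Markov process the payoffs converge uniformly, at least as fast as $n\rho(\kappa)^n$ (see Theorem~\ref{thm:1} below). The rate $\rho(\kappa)$ is attained by motion at constant speed. (2) For every reversible process, if the initial residual is square integrable, the $L^2$ rate is at most $\exp(-(\log\kappa-14)/(2\sqrt\kappa))$ (see Theorem~\ref{thm:2}). For Brownian motion it can be as large as $\rho(\sqrt\kappa)$ (see Theorem~\ref{thm:3} for both lower bounds). In the worst case, the long-run number of steps for each factor $e$ in the error is thus asymptotic, as $\kappa\to\infty$, to
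\[
\frac{\kappa}{\log\kappa}\quad\text{in general},\qquad\qquad \frac{2\sqrt\kappa}{\log\kappa}\quad\text{under reversibility.}
\]
The algorithm is the same in both cases. No ellipticity, smoothness or bound on the generator is assumed. We do not determine the exact reversible rate for a fixed $\kappa$.

As far as we know, the best previous rate that is independent of the process is $1-1/\kappa$, with or without reversibility. It comes from the classical comparison with value iteration~\cite[Section~6.4]{Puterman}, see Remark~\ref{rem:classical}. With two actions the algorithm is the semismooth Newton method for a penalised obstacle problem. Monotone and locally superlinear convergence for elliptic operators is due to Ito and Kunisch~\cite{IK}, and finite termination on a grid to Forsyth and Vetzal~\cite{FV}. Without the penalty, the free boundary can advance very slowly~\cite{RW,PH}, and our lower bounds use the same picture of a creeping front. For diffusions over a finite horizon, exponential convergence with controlled drift is proved in~\cite{KSS}, and an iteration over stopping intensities with a growing bound is studied in~\cite{ICPI}.

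That symmetry can yield a square root is a familiar theme. It appears in Carne's bound for reversible chains~\cite{Carne}, in value iteration with momentum~\cite{GGC} and in accelerated active set methods on graphs~\cite{MWP}. In those works the operator is bounded, and the gain comes from Chebyshev polynomials or an added momentum term. Here the generator may be unbounded, $\kappa$ is a ratio of killing rates, and the gain exceeds that of the Chebyshev rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ by a logarithmic factor. Our proof uses two classical devices, Doob's $h$-transform and a logarithmic test function in the manner of Moser~\cite{Moser}.

Section~\ref{sec:setting} sets out the control problem, with examples. The algorithm and the main results are in Section~\ref{sec:PIA}. Section~\ref{sec:examples} applies them to Brownian motion, to controlled volatility and to finite chains, and Section~\ref{sec:proofs} contains the proofs.

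\section{The problem: setting and examples}\label{sec:setting}
\subsection{Setting}
Let $S$ be a Polish space and $\partial$ an isolated cemetery state. Let $X$ be a right-continuous, time-homogeneous Markov process on $S\cup\{\partial\}$ with Borel transition semigroup $(P_t)_{t\geq0}$ on $S$. The actions form a compact metric space $A$. The following assumption is in force throughout.
\begin{description}
\item[(As1)] The killing rate $\alpha:S\times A\to[\lambda,\Lambda]$ and the reward rate $f:S\times A\to\R$ are Borel in $x$ and continuous in $a$. The function $f$ is bounded and $0<\lambda<\Lambda<\infty$.
\end{description}
We write $\kappa:=\Lambda/\lambda$ and $M:=\Lambda-\lambda$. At $\partial$, killing rates are set equal to $\lambda$, and rewards and payoffs to $0$.

As in~\cite{JM}, the formulation is weak. A \emph{control} at $x$ is a progressively measurable $A$-valued process $\Pi$ on a filtered probability space that carries a copy of $X$, started at $x$ and Markov in the given filtration $(\F_t)$. Its \emph{payoff} and the \emph{value function} are
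\[
V^\Pi(x):=\E\int_0^\infty e^{-\int_0^t\alpha(X_s,\Pi_s)ds}f(X_t,\Pi_t)\,dt,\qquad V(x):=\sup_\Pi V^\Pi(x).
\]
A \emph{Markov policy} is a Borel map $\pi:S\to A$, and $V^\pi$ is the payoff of $\pi(X)$. For a Borel function $\beta$ that is bounded below by a positive constant, define
\[
G_\beta\phi(x):=\E_x\int_0^\infty e^{-\int_0^t\beta(X_s)ds}\phi(X_t)\,dt .
\]
Then $V^\pi=G_{\alpha^\pi}f^\pi$, where $\alpha^\pi:=\alpha(\cdot,\pi(\cdot))$ and $f^\pi:=f(\cdot,\pi(\cdot))$.

\begin{remark}\label{rem:exit}
A bounded reward $g$ paid at the exit time $\tau$ from a domain can be absorbed into $f$. Put $\bar g(x):=\E_x[e^{-\lambda\tau}g(X_\tau)1_{(\tau<\infty)}]$. Then $V^\Pi-\bar g$ is the payoff for the process killed at $\tau$, with reward rate $f-(\alpha-\lambda)\bar g$. This substitution does not alter the improvement step below.
\end{remark}

\subsection{Examples}
\subsubsection{The Tanaka example}
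In Example~(I) of~\cite[Section~2.2.3]{JM}, $A=\{-1,1\}$, $dX_t=\Pi_t\,dW_t$ and $\alpha(x,a)=2+a$, and a reward is paid on leaving $(-1,1)$. By L\'evy's theorem $X$ is a Brownian motion under every control. By Remark~\ref{rem:exit} the problem is of the above type, with $\kappa=3$.

\subsubsection{Stopping at Poisson times}\label{subsubsec:Poisson}
Let $A=\{0,1\}$, $\alpha(x,a)=\lambda+Ma$ and $f(x,a)=f(x,0)+Ma\,g(x)$. The controller may stop, and collect $g$, only when a Poisson clock of rate $M$ rings~\cite{DW}. If $\calL$ is the generator of $X$, the HJB equation is the penalised obstacle problem
\[
(\lambda-\calL)V=f(\cdot,0)+M(g-V)^+ .
\]

\section{The policy improvement algorithm (PIA) and its speed}\label{sec:PIA}
The generator under action $a$ is $\calL-\alpha(\cdot,a)$. The term $\calL V^\pi$ therefore drops out of the maximisation in~\cite[Definition~1]{JM}, which takes the following form. Put
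\[
H(x,v):=\max_{a\in A}\,[f(x,a)-\alpha(x,a)v].
\]

\begin{defin}
A Markov policy $\pi'$ is an \emph{improvement} of $\pi$ if $f^{\pi'}-\alpha^{\pi'}V^\pi=H(\cdot,V^\pi)$ on $S$. The \emph{residual} of $\pi$ is the bounded non-negative function $H(\cdot,V^\pi)-(f^\pi-\alpha^\pi V^\pi)$.
\end{defin}

Every Markov policy has an improvement, by the measurable maximum theorem. Fix any Markov policy $\pi_0$ and let $\pi_{n+1}$ be an improvement of $\pi_n$, with ties broken in any Borel way. Write $V_n:=V^{\pi_n}$ and let $r_n$ be the residual of $\pi_n$.

\subsection{General Markov processes}
The first theorem bounds the error pointwise. It is proved in Section~\ref{subsec:proof1}.

\begin{thm}\label{thm:1}
Under Assumption~\textup{(As1)}, the payoffs $V_n$ are non-decreasing in $n$ and, for all $n\geq1$ and $x\in S$,
\begin{equation}\label{eq:pointwise}
0\leq V(x)-V_n(x)\leq\int_0^\infty e^{-\lambda t}\big(1-e^{-Mt/n}\big)^nP_tr_0(x)\,dt .
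\end{equation}
Consequently
\[
\|V-V_n\|\leq n\,\rho(\kappa)^{n-1}\,\|r_0\|/\lambda ,
\]
where $\|\cdot\|$ is the supremum norm, or the norm of $L^2(m)$ for any $\sigma$-finite measure $m$ that is subinvariant, i.e.\ $mP_t\leq m$ for all $t$.
\end{thm}

\begin{remark}\label{rem:classical}
The map $v\mapsto G_\Lambda[H(\cdot,v)+\Lambda v]$ is a monotone contraction of modulus $1-1/\kappa$ with fixed point $V$, and one step of the PIA does at least as well as one application of it. This is the classical bound. Theorem~\ref{thm:1} improves its rate by the factor $\kappa^{-1/(\kappa-1)}$. For $\kappa=3$ the two rates are $2/3$ and $2/(3\sqrt3)$.
\end{remark}

\subsection{Reversible processes}
We now add two assumptions.
\begin{description}
\item[(As2)] There is a $\sigma$-finite measure $m$ on $S$ such that $\int\phi\,P_t\psi\,dm=\int\psi\,P_t\phi\,dm$ for all $t\geq 0$ and all Borel $\phi,\psi\geq0$.
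\item[(As3)] The residual $r_0$ is in $L^2(m)$.
\end{description}
Assumption~(As3) is automatic if $m$ is finite. Denote the norm and inner product of $L^2(m)$ by $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$, and put
\begin{equation}\label{eq:eps}
\eps_n:=\min\left\{e(n+1)\Big(1+\frac1{\sqrt{\kappa-1}}\Big)^{-n},\ (1+\log\kappa)\exp\Big(-n\,\frac{\log\kappa-14}{2\sqrt\kappa}\Big)\right\}.
\end{equation}
The first entry already has the square root. The second matters only for very large $\kappa$, where it gives the correct asymptotics. The next theorem is our main result, and its proof is in Section~\ref{subsec:proof2}.

\begin{thm}\label{thm:2}
Under Assumptions~\textup{(As1)--(As3)},
\[
\|V-V_n\|_2\leq\eps_n\,\|r_0\|_2/\lambda\qquad\text{for all }n\geq0 .
\]
\end{thm}

\subsection{The slowest problems}
Two actions and one space dimension suffice for the lower bounds, which are proved in Section~\ref{subsec:proof3}.

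\begin{thm}\label{thm:3}
Let $X_t=x+\sigma W_t-\mu t$ on $\R$, where $W$ is a Brownian motion and $\sigma,\mu\geq0$ are not both zero. Let $\xi_0$ and $\xi_1$ be the positive roots of $\frac12\sigma^2\xi^2+\mu\xi=\lambda$ and $\frac12\sigma^2\xi^2+\mu\xi=\Lambda$ respectively. Take $A=\{0,1\}$, $\alpha(x,a)=\lambda+Ma$ and $\pi_0\equiv1$. There exist a bounded continuous $f$ and a constant $c>0$ such that $r_0\in L^2(dx)$ and
\[
\|V-V_n\|\geq c\,\rho(\xi_1/\xi_0)^n\qquad\text{for all }n\geq0,
\]
both in the supremum norm and in the norm of $L^2(dx)$.
\end{thm}

Call $\limsup_n\|V-V_n\|^{1/n}$ the \emph{rate} of a run of the PIA. The \emph{worst rate} of a class of problems is the supremum of the rates of all runs in that class, for given $\lambda$ and $\Lambda$.

\begin{cor}\label{cor:4}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Under \textup{(As1)}, the worst rate in the supremum norm is $\rho(\kappa)$. So is the worst rate in $L^2(m)$, over problems with a subinvariant measure $m$ and $r_0\in L^2(m)$.
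\item Under \textup{(As1)--(As3)}, the worst rate $\rho_{\rm rev}$ in $L^2(m)$ satisfies
\[
\rho(\sqrt\kappa)\leq\rho_{\rm rev}\leq\exp\Big(-\frac{\log\kappa-14}{2\sqrt\kappa}\Big).
\]
In particular $\rho_{\rm rev}=1-(\log\kappa+O(1))/(2\sqrt\kappa)$ as $\kappa\to\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
The upper bounds are Theorems~\ref{thm:1} and~\ref{thm:2}. In Theorem~\ref{thm:3} Lebesgue measure is invariant. If $\sigma=0$ then $\xi_1/\xi_0=\kappa$. If $\mu=0$ then $\xi_1/\xi_0=\sqrt\kappa$ and Lebesgue measure satisfies~(As2).
\end{proof}

\begin{remark}
The choice of norm in~(ii) is essential. For $\mu=1$ and $\sigma>0$ the process in Theorem~\ref{thm:3} is reversible for $e^{-2x/\sigma^2}dx$, and $\xi_1/\xi_0\to\kappa$ as $\sigma\downarrow0$. Hence the worst rate of reversible processes in the supremum norm is still $\rho(\kappa)$. We leave open whether $\rho_{\rm rev}=\rho(\sqrt\kappa)$ for every $\kappa$.
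\end{remark}

\section{Examples of the PIA}\label{sec:examples}
\subsection{Brownian motion in any dimension}
For Brownian motion the accelerated rate does hold in the supremum norm, and~(As3) is not needed. The proof is in Section~\ref{subsec:proof5}.

\begin{proposition}\label{prop:5}
Let $X$ be a Brownian motion in $\R^d$, possibly killed on leaving an open set. Under Assumption~\textup{(As1)}, for any initial policy,
\[
\limsup_{n\to\infty}\|V-V_n\|_\infty^{1/n}\leq\lim_{n\to\infty}\eps_n^{1/n}.
\]
\end{proposition}

\subsection{A choice between two volatilities}
Let $dY_t=\Pi_t\,dW_t$ in $\R^d$, with $A=\{\sigma_0,\sigma_1\}$ and $0<\sigma_0<\sigma_1$. Take a bounded Borel reward rate $f$ and a constant discount rate $c>0$. On the clock $\int_0^t\Pi_s^2ds$ the process $Y$ is a Brownian motion, the killing rate is $c/a^2$ and the reward rate is $f(x,a)/a^2$.

The improvement step of the original problem maximises
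\[
\tfrac12a^2\Delta V^\pi(x)-cV^\pi(x)+f(x,a)
\]
over $a$. Here $\Delta V^\pi$ is given by the Poisson equation for $\pi$, so the expression vanishes at $a=\pi(x)$. Division by $a^2$ preserves its sign at the other action, and hence preserves the maximisers. The two problems therefore have the same PIA, with $\kappa=s^2$ for $s:=\sigma_1/\sigma_0$. Apply Proposition~\ref{prop:5}, and apply Theorem~\ref{thm:3} to the first coordinate. For every dimension and discount rate, the worst rate in the supremum norm lies between $\rho(s)$ and $\exp(-(\log s-7)/s)$.

\begin{remark}
With more than two volatilities, division by $a^2$ may change the maximisers. The upper bound then applies to the generalised PIA of~\cite{JMS} with scaling function $1/a^2$.
\end{remark}

\subsection{Finite chains}
If $S$ is finite and the matrix of jump rates is symmetric, Theorem~\ref{thm:2} with counting measure gives
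\[
\|V-V_n\|_\infty\leq\sqrt{|S|}\;\eps_n\,\|r_0\|_\infty/\lambda .
\]
For the problem of Section~\ref{subsubsec:Poisson}, this is a global error bound for the penalty iteration of~\cite{FV}. It does not depend on the size of the jump rates, and the resulting number of steps is logarithmic in $|S|$.

\section{Proofs}\label{sec:proofs}
We begin with a standard identity, and then dominate the PIA by a product of linear operators.

\begin{lem}\label{lem:6}
Let $\beta:S\to[\lambda,\Lambda]$ be Borel, let $\phi$ be bounded and Borel, and put $u:=G_\beta\phi$. For any progressively measurable process $(c_t)$ with values in $[\lambda,\Lambda]$,
\[
u(x)=\E\int_0^\infty e^{-\int_0^tc_sds}\big[\phi(X_t)+(c_t-\beta(X_t))u(X_t)\big]dt .
\]
In particular, for Borel $\gamma:S\to[\lambda,\Lambda]$,
\begin{equation}\label{eq:resolvent}
u=G_\gamma[\phi+(\gamma-\beta)u].
\end{equation}
\end{lem}

\begin{proof}
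The process $Y_t:=\int_t^\infty e^{-\int_t^s\beta(X_v)dv}\phi(X_s)ds$ is bounded and absolutely continuous, with $Y_t'=\beta(X_t)Y_t-\phi(X_t)$ a.e. Integrate the derivative of $e^{-\int_0^tc_sds}Y_t$ over $[0,\infty)$, take expectations, and use $\E[Y_t\mid\F_t]=u(X_t)$.
\end{proof}

A \emph{ladder} of length $n\geq0$ is a sequence of Borel functions $B_1,\dots,B_n\geq0$ with $\sum_kB_k\leq M$. Put $B_k:=0$ for $k>n$ and $\beta_k:=\sum_{i\geq k}B_i$. For a bounded Borel function $r\geq0$ define
\begin{equation}\label{eq:ladder}
u_1:=G_{\lambda+\beta_1}r,\qquad u_{k+1}:=G_{\lambda+\beta_{k+1}}(B_ku_k)\quad(1\leq k\leq n),
\end{equation}
and set $K[B_1,\dots,B_n]r:=u_{n+1}$. For the empty ladder this operator is $G_\lambda$.

For $1\leq i\leq n$ we have $u_{n+1}=K[B_{i+1},\dots,B_n](B_iu_i)$. Also $u_i\leq K[B_1,\dots,B_{i-1}]r$, since the shorter ladder has smaller killing rates. Hence
\begin{equation}\label{eq:split}
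K[B_1,\dots,B_n]r\leq M\,K[B_{i+1},\dots,B_n]\,K[B_1,\dots,B_{i-1}]r .
\end{equation}

\begin{lem}\label{lem:7}
Under Assumption~\textup{(As1)} the payoffs $V_n$ are non-decreasing in $n$, and for each $n\geq0$ there is a ladder with $0\leq V-V_n\leq K[B_1,\dots,B_n]r_0$.
\end{lem}

\begin{proof}
Write $\alpha_k:=\alpha^{\pi_k}$ and $f_k:=f^{\pi_k}$. Lemma~\ref{lem:6} with $u=V_k$ and $c_t=\alpha(X_t,\Pi_t)$ gives
\[
V^\Pi(x)-V_k(x)=\E\int_0^\infty e^{-\int_0^tc_sds}\big[f(X_t,\Pi_t)-c_tV_k(X_t)-(f_k-\alpha_kV_k)(X_t)\big]dt .
\]
The bracket is at most $r_k(X_t)$, with equality for $\Pi=\pi_{k+1}(X)$. Therefore
\begin{equation}\label{eq:basic}
0\leq V-V_k\leq G_\lambda r_k,\qquad d_{k+1}:=V_{k+1}-V_k=G_{\alpha_{k+1}}r_k\geq0 .
\end{equation}

The function $H(x,\cdot)$ is convex, with slopes in $[-\Lambda,-\lambda]$. Let $-\gamma_k(x)$ be its left derivative at $V_k(x)$. Then $\Lambda\geq\gamma_0\geq\gamma_1\geq\dots\geq\lambda$. For $k\geq1$ the number $-\alpha_k(x)$ is a subgradient at $V_{k-1}(x)$, so $\alpha_k\leq\gamma_{k-1}$. By convexity,
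\begin{equation}\label{eq:convex}
0\leq r_k=H(\cdot,V_k)-H(\cdot,V_{k-1})+\alpha_kd_k\leq(\alpha_k-\gamma_k)d_k .
\end{equation}
Put $B_k:=(\alpha_k-\gamma_k)^+$ for $1\leq k\leq n$. Since $B_k\leq\gamma_{k-1}-\gamma_k$, this is a ladder and $\lambda+\beta_{k+1}\leq\gamma_k$. By~\eqref{eq:convex}, $r_k\leq B_kd_k$, and on $\{d_k>0\}$ we have $\alpha_k=\gamma_k+B_k\geq\lambda+\beta_k$. Now~\eqref{eq:resolvent} yields
\[
d_k=G_{\lambda+\beta_k}\big[r_{k-1}+(\lambda+\beta_k-\alpha_k)d_k\big]\leq G_{\lambda+\beta_k}r_{k-1}.
\]
Take $r=r_0$ in~\eqref{eq:ladder}. By induction $d_k\leq u_k$ and $r_k\leq B_ku_k$ for $1\leq k\leq n$. The first part of~\eqref{eq:basic} then gives $V-V_n\leq u_{n+1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}\label{subsec:proof1}
Take a ladder of length $n\geq1$. For $0<t_n<\dots<t_1<t_0=t$,
\[
\sum_{k=1}^n\int_{t_k}^{t_{k-1}}\beta_k(X_s)ds=\sum_{i=1}^n\int_{t_i}^tB_i(X_s)ds .
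\]
By the Markov property, $K[B_1,\dots,B_n]r(x)$ is therefore equal to
\[
\E_x\int_0^\infty e^{-\lambda t}r(X_t)\int_{0<t_n<\dots<t_1<t}\ \prod_{i=1}^nB_i(X_{t_i})e^{-\int_{t_i}^tB_i(X_s)ds}\,dt_1\cdots dt_n\,dt .
\]
Enlarge the inner domain of integration to $(0,t)^n$. The inner integral becomes $\prod_i(1-e^{-T_i})$, where $T_i:=\int_0^tB_i(X_s)ds$ and $\sum_iT_i\leq Mt$. The function $T\mapsto\log(1-e^{-T})$ is increasing and concave, so
\begin{equation}\label{eq:kernel}
K[B_1,\dots,B_n]r\leq\int_0^\infty e^{-\lambda t}\big(1-e^{-Mt/n}\big)^nP_tr\,dt\leq G_\lambda r .
\end{equation}
With Lemma~\ref{lem:7}, this proves~\eqref{eq:pointwise}.

Each $P_t$ is a contraction in the norms considered. Substituting $s=e^{-Mt/n}$ and integrating by parts, we get
\[
\lambda\int_0^\infty e^{-\lambda t}\big(1-e^{-Mt/n}\big)^ndt=n\int_0^1s^{n/(\kappa-1)}(1-s)^{n-1}ds\leq n\rho(\kappa)^{n-1},
\]
because the maximum of $s^{1/(\kappa-1)}(1-s)$ on $[0,1]$ is $\rho(\kappa)$.\hfill$\square$

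\subsection{Proof of Theorem~\ref{thm:2}}\label{subsec:proof2}
Put $N:=\sqrt{\kappa-1}$, so that $M=N^2\lambda$. Let $C_n$ be the least constant such that
\[
\lambda\|K[B_1,\dots,B_n]r\|_2\leq C_n\|r\|_2
\]
for all processes satisfying~(As2), all ladders of length $n$ and all bounded $r\geq0$ in $L^2(m)$. A reversing measure is subinvariant, so~\eqref{eq:kernel} and~\eqref{eq:split} give
\begin{equation}\label{eq:submult}
C_n\leq1,\qquad C_{i+j+1}\leq N^2C_iC_j .
\end{equation}
By Lemma~\ref{lem:7} it suffices to prove that $C_n\leq\eps_n$. We shall bound a sum of the $u_k$ with geometrically growing weights.

\smallskip\noindent\textit{Step 1: reduction to a bounded generator.}
For a constant $q>0$, the kernel $P:=qG_q$ is symmetric and sub-Markov. The Yosida approximation $q(P-I)$ generates a jump process satisfying~(As2). Its resolvent at $\Lambda$ is
\[
\frac1{\Lambda+q}\,I+\Big(\frac q{\Lambda+q}\Big)^2G_{\Lambda q/(\Lambda+q)},
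\]
which tends to $G_\Lambda$ in the operator norm of $L^2(m)$ as $q\to\infty$. By~\eqref{eq:resolvent}, $G_{\lambda+\beta_k}=\sum_{i\geq0}(G_\Lambda(M-\beta_k))^iG_\Lambda$, and the $i$th term has norm at most $(M/\Lambda)^i/\Lambda$. So all the operators in~\eqref{eq:ladder} converge in norm as well.

We may thus assume that $X$ has generator $\calL=q(P-I)$. By adding to $r$ a small multiple of a strictly positive bounded function in $L^2(m)$, we may also assume that $r>0$. Then $u_1\geq r/(\Lambda+q)>0$ everywhere.

\smallskip\noindent\textit{Step 2: an $h$-transform.}
Let $\delta>0$ and $\theta:=1+\delta$. Sums over $k$ run from $1$ to $n+1$ unless stated otherwise. Define
\[
F:=\sum_k\theta^{k-1}u_k,\qquad w_k:=\theta^{k-1}u_k/F,\qquad \nu(\phi):=\int\phi\,F^2dm .
\]
Thus $w_k\geq0$, $\sum_kw_k=1$ and $\nu(1)=\|F\|_2^2<\infty$. Put $s_1:=r/F$, $s_{k+1}:=\theta B_kw_k$ and
\[
b:=\sum_kB_kw_k,\qquad z:=\sum_k\beta_{k+1}w_k,\qquad p:=s_1+\delta b .
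\]
These functions are non-negative and $\nu$-integrable. By~\eqref{eq:ladder},
\[
-\calL(Fw_k)=F\,[s_k-(\lambda+\beta_k)w_k],\qquad\text{and so}\qquad-\calL F=F\,(p-z-\lambda).
\]
Since $\langle-\calL F,F\rangle\geq0$, we have
\begin{equation}\label{eq:mass}
\lambda\nu(1)+\nu(z)\leq\nu(p).
\end{equation}
Moreover $\nu(p)=\langle r,F\rangle+\delta\nu(b)$. If $\delta\nu(b)\leq(1-1/c)\nu(p)$ for some $c\geq1$, it follows that $\lambda\|F\|_2^2\leq\nu(p)\leq c\langle r,F\rangle$. As $\theta^nu_{n+1}\leq F$, this shows that
\begin{equation}\label{eq:criterion}
\delta\nu(b)\leq(1-1/c)\,\nu(p)\quad\Longrightarrow\quad\lambda\|u_{n+1}\|_2\leq c\,\theta^{-n}\|r\|_2 .
\end{equation}
It remains to bound $\nu(b)$ in terms of $\nu(p)$.

For bounded Borel $\phi,\psi$ define the symmetric form
\[
\D(\phi,\psi):=\frac q2\iint(\phi(x)-\phi(y))(\psi(x)-\psi(y))F(x)F(y)\,P(x,dy)\,m(dx).
\]
By the symmetry of $P$, $\D(\phi,\psi)=\langle\phi\calL F-\calL(F\phi),F\psi\rangle$. Hence
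\begin{equation}\label{eq:weak}
\D(w_k,\psi)=\nu\big([s_k-(\beta_k+p-z)w_k]\,\psi\big).
\end{equation}

\smallskip\noindent\textit{Step 3: an energy bound.}
Put $E:=\sum_k\D(w_k,w_k)$ and $\omega:=\sum_k\beta_kw_k^2$. We claim that
\begin{equation}\label{eq:energy}
E+t\,\nu(\omega)\leq\nu(p)+t\,\nu(z)\qquad\text{for }0\leq t\leq1 .
\end{equation}
Let $W_k:=w_1+\dots+w_k$ and $W_0:=0$. Since $\sum_{i\leq k}s_i\leq p+\sum_{i<k}B_iw_i$ and $s_k\geq0$, identity~\eqref{eq:weak} gives
\begin{align*}
\D(W_k,w_k)&\leq\nu\Big(w_k\Big[p-\sum_{i<k}\beta_{i+1}w_i-\beta_kw_k-(p-z)W_k\Big]\Big),\\
-\D(w_k,W_{k-1})&\leq\nu\big(w_k(\beta_k+p-z)W_{k-1}\big).
\end{align*}
As $\D$ is symmetric, the left-hand sides add up to $\D(w_k,w_k)$. Thus
\[
\D(w_k,w_k)\leq\nu\Big(w_k\Big[p-(p-z)w_k-\beta_kw_k-\sum_{i<k}(\beta_{i+1}-\beta_k)w_i\Big]\Big).
\]
Sum over $k$ and discard the terms $-pw_k^2$. We get $E\leq\nu(p)+\nu(\Gamma)$, where
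\[
\Gamma:=z\sum_kw_k^2-\omega-\sum_{i<k}(\beta_{i+1}-\beta_k)w_iw_k .
\]
Let $\Sigma_j:=\sum_{k\leq j}w_k^2\leq1$. Expanding each $\beta$ as a sum of the $B_j$ gives
\begin{gather*}
z=\sum_jB_jW_{j-1},\qquad\omega=\sum_jB_j\Sigma_j,\\
\sum_{i<k}(\beta_{i+1}-\beta_k)w_iw_k=\sum_jB_jW_{j-1}(1-W_j).
\end{gather*}
For every $j$ we have $\sum_kw_k^2\leq\Sigma_j+1-W_j$. Hence $\Gamma\leq-\sum_jB_j(1-W_{j-1})\Sigma_j$. Finally, $(1-W_{j-1})\Sigma_j$ is at least $0$ and at least $\Sigma_j-W_{j-1}$, so it is at least $t(\Sigma_j-W_{j-1})$. Therefore $\Gamma\leq t(z-\omega)$, which proves~\eqref{eq:energy}.

\smallskip\noindent\textit{Step 4: the square root.}
By the Cauchy--Schwarz inequality $b^2\leq M\omega$. Using~\eqref{eq:mass}, and~\eqref{eq:energy} with $t=1$, we obtain
\[
\nu(b)^2\leq N^2\lambda\nu(1)\,\nu(\omega)\leq N^2(\nu(p)-\nu(z))(\nu(p)+\nu(z))\leq N^2\nu(p)^2 .
\]
For $n\geq1$ take $\delta:=n/((n+1)N)$. Then~\eqref{eq:criterion} applies with $c=n+1$, and $\theta\geq\frac n{n+1}(1+1/N)$. Hence $C_n\leq e(n+1)(1+1/N)^{-n}$, which is the first entry of~\eqref{eq:eps}. For $n=0$ this bound follows from~\eqref{eq:submult}.

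\smallskip\noindent\textit{Step 5: the logarithm.}
If $\log\kappa\leq14$, the second entry of~\eqref{eq:eps} is at least $1$ and there is nothing more to prove. So assume that $\log\kappa>14$, which implies $N>1000$. Put $\eta:=6/N$ and $\ell:=\log(1/\eta)>5$. We claim that
\begin{equation}\label{eq:log}
(\ell-1)\,\nu(b)\leq\Big(N+\ell+\frac n{2N}\Big)\nu(p).
\end{equation}
For $y\geq0$ define
\[
\varphi(y):=\int_0^y\Big(\frac1{t+\eta}-1\Big)^+dt,\qquad\Phi(y):=\int_y^\infty\varphi'(t)^2dt .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:twopoint}
(\varphi(y)-\varphi(y'))^2\leq-(y-y')(\Phi(y)-\Phi(y')).
\end{equation}
Since $0\leq\Phi(y)\leq1/(y+\eta)$, we also have
\begin{equation}\label{eq:easy}
0\leq\varphi\leq\ell,\qquad\varphi(y)^2\leq y/\eta,\qquad y\Phi(y)\leq\min\{1,y/\eta\}.
\end{equation}
Write $t=y+\eta$. If $t\leq1$, then $\varphi(y)=\ell+\log t-t+\eta$ and $\Phi(y)=1/t+2\log t-t$, so $2\varphi(y)-\Phi(y)\geq2\ell-1-1/t$. If $t\geq1$, then $\varphi(y)=\ell-1+\eta$ and $\Phi(y)=0$. In both cases
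\begin{equation}\label{eq:key}
2y\varphi(y)-y\Phi(y)\geq2(\ell-1)y-1 .
\end{equation}

Put $y_k:=Nw_k$ and let $1\leq k\leq n$. The form $\D$ is non-negative, so~\eqref{eq:twopoint} implies
\begin{equation}\label{eq:pair}
2\D(y_{k+1},\varphi(y_k))\leq\D(y_{k+1},y_{k+1})-\D(y_k,\Phi(y_k)).
\end{equation}
We evaluate the first and last terms by~\eqref{eq:weak}. Using $\theta\geq1$, $z\geq0$, $s_k\geq0$, $\beta_k=B_k+\beta_{k+1}$ and~\eqref{eq:easy}, we find
\begin{align*}
2\D(y_{k+1},\varphi(y_k))&\geq\nu\big(2B_ky_k\varphi(y_k)-2\beta_{k+1}y_{k+1}\varphi(y_k)-2\ell p\,y_{k+1}\big),\\
-\D(y_k,\Phi(y_k))&\leq\nu\big(B_ky_k\Phi(y_k)+\beta_{k+1}y_k/\eta+p\big),\\
2y_{k+1}\varphi(y_k)&\leq\tfrac12y_{k+1}^2+2y_k/\eta .
\end{align*}
Insert these bounds in~\eqref{eq:pair} and apply~\eqref{eq:key}:
\[
\nu\big(B_k[2(\ell-1)y_k-1]\big)\leq\D(y_{k+1},y_{k+1})+\nu\Big(\beta_{k+1}\Big[\frac{y_{k+1}^2}2+\frac{3y_k}\eta\Big]+p\,[2\ell y_{k+1}+1]\Big).
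\]
Sum over $1\leq k\leq n$. Since $\sum_kB_k\leq N^2\lambda$ and $3N/\eta=N^2/2$,
\[
2(\ell-1)N\nu(b)\leq N^2\Big[\lambda\nu(1)+E+\tfrac12\nu(\omega)+\tfrac12\nu(z)\Big]+(2\ell N+n)\nu(p).
\]
By~\eqref{eq:energy} with $t=1/2$, followed by~\eqref{eq:mass}, the square bracket is at most $2\nu(p)$. This proves~\eqref{eq:log}.

\smallskip\noindent\textit{Step 6: conclusion.}
Take $\delta:=(\ell-3)/N$ and $n_0:=\lfloor N^{3/2}\rfloor$. As $N>1000$, we have $\ell\leq\log N\leq N^{1/3}$, and hence
\[
(\ell-3)\Big(\frac\ell N+\frac{n_0}{2N^2}\Big)\leq1,\qquad\theta\geq e^{(\ell-4)/N},\qquad N^2\ell\,\theta\leq N^3\leq e^{n_0/N}.
\]
For $n\leq n_0$, the first of these inequalities and~\eqref{eq:log} give $\delta\nu(b)\leq\frac{\ell-2}{\ell-1}\nu(p)$. By~\eqref{eq:criterion}, $C_n\leq\ell\,\theta^{-n}$ for $n\leq n_0$. The other two inequalities now give
\[
C_n\leq\ell\,e^{-n(\ell-5)/N}\quad(n\leq n_0),\qquad N^2C_{n_0-1}\leq e^{-n_0(\ell-5)/N}.
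\]
By~\eqref{eq:submult}, $C_{n+n_0}\leq N^2C_{n_0-1}C_n$, so the bound on $C_n$ extends to all $n$. Finally $\ell\leq\log\kappa$, $N\leq\sqrt\kappa$ and
\[
\ell-5=\tfrac12\log(\kappa-1)-\log6-5\geq\tfrac12\log\kappa-7>0 .
\]
This yields the second entry of~\eqref{eq:eps}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:3}}\label{subsec:proof3}
Write $\rho:=\rho(\xi_1/\xi_0)$. By~\eqref{eq:rho} there is $h>0$ with $e^{-\xi_0h}-e^{-\xi_1h}=\rho$. For $k\geq1$ put
\[
x_k:=(k-1)h,\qquad I_k:=(x_k,x_{k+1}],\qquad\alpha_k:=\lambda+M1_{(x_k,\infty)}.
\]
We shall choose the rewards so that the switching point of the policy advances by $h$ at each step.

Let $\phi$ be bounded, Borel and zero on $(x_k,\infty)$. Then $u:=G_{\alpha_k}\phi$ is a bounded solution of $\frac12\sigma^2u''-\mu u'=\alpha_ku-\phi$ a.e. It is Lipschitz, and so is $u'$ if $\sigma>0$. For $x\geq x_k$, boundedness forces $u(x)=u(x_k)e^{-\xi_1(x-x_k)}$. Multiply the equation by $e^{-\xi_0(x_k-y)}$ and integrate by parts over $y\in(-\infty,x_k)$. The boundary terms contribute $u(x_k)$ times $\frac12\sigma^2(\xi_0+\xi_1)+\mu=M/(\xi_1-\xi_0)$. Hence
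\begin{equation}\label{eq:green}
u(x)=e^{-\xi_1(x-x_k)}\,\frac{\xi_1-\xi_0}M\int_{-\infty}^{x_k}e^{-\xi_0(x_k-y)}\phi(y)\,dy\qquad\text{for }x\geq x_k .
\end{equation}

Set $f(x,1):=0$ and $f(x,0):=-Mg(x)$, where $g$ is defined inductively as follows. Let $g(x):=xe^x$ for $x\leq0$ and $U_0:=0$. Given $g$ on $(-\infty,x_k]$, put
\begin{gather*}
U_k:=G_{\alpha_k}\big(-Mg1_{(-\infty,x_k]}\big),\qquad d_k:=U_k-U_{k-1},\\
g:=U_{k-1}+\chi_kd_k\quad\text{on }I_k,\qquad\text{where }\chi_k(x):=\big((x-x_k)/h\big)^{2^k}.
\end{gather*}
The function $g$ is continuous, since $\chi_k$ runs from $0$ to $1$ on $I_k$. By~\eqref{eq:resolvent},
\[
d_{k+1}=G_{\alpha_{k+1}}\big(M(U_k-g)1_{I_k}\big)=G_{\alpha_{k+1}}\big(M(1-\chi_k)d_k1_{I_k}\big).
\]
By induction and~\eqref{eq:green}, $d_k\geq0$ everywhere and $d_k(x)=c_ke^{-\xi_1(x-x_k)}$ for $x\geq x_k$, where $c_k>0$ and
\[
\frac{c_{k+1}}{c_k}=(\xi_1-\xi_0)\int_0^he^{-\xi_0(h-y)-\xi_1y}\big(1-(y/h)^{2^k}\big)dy .
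\]
This ratio is positive and lies between $\rho-(\xi_1-\xi_0)h2^{-k}$ and $\rho$. So $c_k/\rho^k$ decreases to a positive limit. Since $\|d_{k+1}\|_\infty\leq Mc_k/\lambda$, the functions $U_k$ are uniformly bounded, and hence $g$ is bounded.

The unique maximiser of $f(x,a)-\alpha(x,a)v$ is $a=0$ if $v>g(x)$, and $a=1$ if $v<g(x)$. Now $g<0=U_0$ on $(-\infty,0)$, and $U_{j-1}<g<U_j$ in the interior of $I_j$. Away from the points $x_j$ we therefore have $U_k>g$ to the left of $x_{k+1}$ and $U_k<g$ to the right of it. If $V_k=U_k$, then $\pi_{k+1}=1_{(x_{k+1},\infty)}$ outside a countable set, in which $X$ spends no time, and so $V_{k+1}=U_{k+1}$. As $V_0=0$, we get $V_k=U_k$ for all $k$.

Finally, $r_0(x)=M|x|e^x1_{(x<0)}$ is in $L^2(dx)$, and $V-V_n\geq d_{n+1}$. The supremum norm of $d_{n+1}$ is at least $c_{n+1}$ and its $L^2$ norm is at least $c_{n+1}/\sqrt{2\xi_1}$.\hfill$\square$

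\subsection{Proof of Proposition~\ref{prop:5}}\label{subsec:proof5}
Lebesgue measure satisfies~(As2). Put $\bar\rho:=\lim_n\eps_n^{1/n}\in(0,1)$. Below, $C$ denotes constants that do not depend on $x$ or $n$. Fix $x$ and $n\geq d$, take the ladder of Lemma~\ref{lem:7}, and write $K_j:=K[B_1,\dots,B_j]$. Split $r_0=r'+r''$, where $r'$ is the restriction of $r_0$ to the ball of radius $Rn$ about $x$.

The kernel $G_\lambda(x,\cdot)$ has exponential tails, uniformly in $x$. For a large enough constant $R$, \eqref{eq:kernel} therefore gives $K_nr''(x)\leq G_\lambda r''(x)\leq C\bar\rho^{\,n}$.

Applying~\eqref{eq:split} $d$ times, each time with $i$ the last index, gives $K_nr'\leq(MG_\lambda)^dK_{n-d}r'$. The operator $G_\lambda^d$ is bounded from $L^2$ to the supremum norm, because $|P_t\phi|\leq Ct^{-d/4}\|\phi\|_2$. By the bound $C_{n-d}\leq\eps_{n-d}$ of Section~\ref{subsec:proof2},
\[
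K_nr'(x)\leq C\eps_{n-d}\|r'\|_2\leq Cn^{d/2}\eps_{n-d}.
\]
Add the two bounds, take the supremum over $x$, and take $n$th roots.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{Carne} T.~K. Carne, \emph{A transmutation formula for Markov chains}, Bull. Sci. Math. \textbf{109} (1985), 399--405.
\bibitem{DW} P.~Dupuis and H.~Wang, \emph{Optimal stopping with random intervention times}, Adv. in Appl. Probab. \textbf{34} (2002), 141--157.
\bibitem{FV} P.~A. Forsyth and K.~R. Vetzal, \emph{Quadratic convergence for valuing American options using a penalty method}, SIAM J. Sci. Comput. \textbf{23} (2002), 2095--2122.
\bibitem{GGC} V.~Goyal and J.~Grand-Cl\'ement, \emph{A first-order approach to accelerated value iteration}, Oper. Res. \textbf{71} (2023), 517--535.
\bibitem{Howard} R.~A. Howard, \emph{Dynamic Programming and Markov Processes}, MIT Press, 1960.
\bibitem{ICPI} \emph{Increasing-cap policy iteration for multidimensional optimal stopping}, preprint, arXiv:2612.36162.
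\bibitem{IK} K.~Ito and K.~Kunisch, \emph{Semi-smooth Newton methods for variational inequalities of the first kind}, M2AN Math. Model. Numer. Anal. \textbf{37} (2003), 41--62.
\bibitem{JM} S.~D. Jacka and A.~Mijatovi\'c, \emph{On the policy improvement algorithm in continuous time}, arXiv:1509.09041.
\bibitem{JMS} S.~D. Jacka, A.~Mijatovi\'c and D.~\v Siraj, \emph{Coupling and a generalised policy iteration algorithm in continuous time}, arXiv:1707.07834.
\bibitem{Kalaba} R.~Kalaba, \emph{On nonlinear differential equations, the maximum operation, and monotone convergence}, J. Math. Mech. \textbf{8} (1959), 519--574.
\bibitem{KSS} B.~Kerimkulov, D.~\v Si\v ska and \L.~Szpruch, \emph{Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions}, SIAM J. Control Optim. \textbf{58} (2020), 1314--1340.
\bibitem{MWP} D.~Mart\'inez-Rubio, E.~Wirth and S.~Pokutta, \emph{Accelerated and sparse algorithms for approximate personalized PageRank and beyond}, Conference on Learning Theory, 2023.
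\bibitem{Moser} J.~Moser, \emph{On Harnack's theorem for elliptic differential equations}, Comm. Pure Appl. Math. \textbf{14} (1961), 577--591.
\bibitem{PH} I.~P.~A. Papadopoulos and M.~Hinterm\"uller, \emph{Mesh-dependent iteration count growth in primal-dual active set strategies}, arXiv:2607.26622.
\bibitem{Puterman} M.~L. Puterman, \emph{Markov Decision Processes}, Wiley, 1994.
\bibitem{PB} M.~L. Puterman and S.~L. Brumelle, \emph{On the convergence of policy iteration in stationary dynamic programming}, Math. Oper. Res. \textbf{4} (1979), 60--69.
\bibitem{RW} C.~Reisinger and J.~H. Witte, \emph{On the use of policy iteration as an easy way of pricing American options}, SIAM J. Financial Math. \textbf{3} (2012), 459--478.
\bibitem{SR} M.~S. Santos and J.~Rust, \emph{Convergence properties of policy iteration}, SIAM J. Control Optim. \textbf{42} (2004), 2094--2115.
\end{thebibliography}

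\end{document}
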